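# When do the sample covariance matrix and the sample mean vector determine a location mixture of normal distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a matrix-variate location mixture of normal distributions, the sample covariance matrix is Wishart distributed and independent of the sample mean vector. We ask whether the joint distribution of the two statistics characterizes the model among infinite exchangeable sequences. It does for samples of size $n=2$, and it fails for every single $n\ge3$ in every dimension. Any two different sample sizes again characterize the model, even through the Wishart property alone. In particular, for $n\ge3$, an exchangeable Gaussian sequence is determined by the joint distribution of these statistics if and only if its terms are independent. The failure persists as $n\to\infty$: there is a fixed non-normal density whose sample variance, after an independent random rescaling, is exactly chi-squared distributed for every large $n$.

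AMS Classification: 62E10, 62H05, 62H10, 60G09, 60E10

## 1 Introduction

Many multivariate procedures use the data only through the sample mean vector $\bar{\mathbf x}$ and the sample covariance matrix $\mathbf S$. Portfolio weights and discriminant coefficients are two examples. Bodnar, Mazur and Parolya (2019) studied the products $\mathbf l^\top\mathbf S\bar{\mathbf x}$ and $\mathbf l^\top\mathbf S^{-1}\bar{\mathbf x}$ under the matrix-variate location mixture of normal distributions (MVLMN), in which one random shift is added to all observations of a normal sample. Their analysis rests on three properties, collected in their Proposition 2: $\mathbf S$ is Wishart distributed, $\bar{\mathbf x}$ is a location mixture of normal vectors, and the two are independent.

Here we study the converse. The observations of an MVLMN form an infinite exchangeable sequence. Can another exchangeable sequence have the same three properties?

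For independent and identically distributed (i.i.d.) observations, independence of the two statistics implies normality (Geary, 1936; Lukacs, 1942). The question whether a chi-squared sample variance does so is associated with Kagan, Linnik and Rao (1973). Ruben (1974, 1975) answered it positively for symmetric laws and for two sample sizes; see Ejsmont and Lehner (2017) for the history. For exchangeable sequences, Smith (1981) characterized normal location-scale mixtures by a symmetry that holds at all sample sizes. Newman (2026) showed that an exchangeable sequence is Gaussian if four of its terms are jointly Gaussian, and Zheng and Zhou (2026) reduced four to two.

These rigidity results suggest a positive answer, but for a single sample size $n\ge3$ the answer is negative. We construct exchangeable sequences that are almost surely conditionally non-normal, although $(\bar{\mathbf x},\mathbf S)$ has exactly the same distribution as in a normal random effects model. The intraclass correlation of that model can be arbitrarily small, and the examples can be kept away from normality as $n\to\infty$. We also extend Ruben's theorem on two sample sizes to exchangeable sequences. Together, these results determine all sets of sample sizes for which the converse holds.

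Section 2 fixes the model and gives two reductions. The main results are proved in Section 3, and Section 4 contains a closed-form example. Section 5 concludes. Two lemmas are proved in the Appendix.

## 2 Exchangeable sequences and location mixtures of normal distributions

All exchangeable sequences $\mathbf x_1,\mathbf x_2,\dots$ in $\mathbb R^p$ are infinite, and $\boldsymbol\Sigma$ is positive definite. By de Finetti's theorem, the $\mathbf x_i$ are conditionally i.i.d. given an almost surely unique random distribution $P$, the *directing measure*. We call the sequence a *normal location mixture* if $P=\mathcal N_p(\boldsymbol\theta,\boldsymbol\Sigma)$ for some random vector $\boldsymbol\theta$. Equivalently,
$$\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i, \tag{1}$$
where the $\boldsymbol\varepsilon_i$ are i.i.d. $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$ and independent of $\boldsymbol\theta$. The MVLMN is the case $\boldsymbol\theta=\boldsymbol\mu+\mathbf B\boldsymbol\nu$, where $\mathbf B$ is a $p\times q$ matrix and $\boldsymbol\nu$ has a continuous density $f_{\boldsymbol\nu}$.

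Let $\bar{\mathbf x}_n$ and $\mathbf S_n$ be computed from the first $n\ge2$ observations. The three properties of the MVLMN are:

- $(W_n)$ $\;(n-1)\mathbf S_n\sim\mathcal W_p(n-1,\boldsymbol\Sigma)$, the singular case included;
- $(M_n)$ $\;\bar{\mathbf x}_n$ is distributed as $\boldsymbol\mu+\mathbf B\boldsymbol\nu$ plus an independent $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma/n)$ vector;
- $(I_n)$ $\;\bar{\mathbf x}_n$ and $\mathbf S_n$ are independent.

For $p=1$ we write $Q_n=\sum_{i\le n}(x_i-\bar x_n)^2$. We denote the $\mathcal N(0,s)$ density by $\phi_s$, put $\phi=\phi_1$, and write $He_j$ for the monic Hermite polynomials. The rising and falling factorials are $(z)_j$ and $z^{\underline j}$. The constants $c,C>0$ may change from line to line.

Let $\mathbf u$ be independent of the data and uniformly distributed on the unit sphere of $H=\{\mathbf t\in\mathbb R^n:\sum t_i=0\}$. For a distribution $P$ on $\mathbb R$ with characteristic function $\widehat P$, put
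$$R_P(\lambda)=\mathbb E_{\mathbf u}\prod_{i=1}^n\widehat P(\sqrt{2\lambda}\,u_i),\qquad\lambda\ge0.$$
In particular, $R_{\phi_s}(\lambda)=e^{-s\lambda}$.

**Proposition 1.** *For a real exchangeable sequence, the following statements are equivalent:*

*(a) $Q_n\sim\chi^2_{n-1}$;*

*(b) $\sum_{i\le n}u_ix_i\sim\mathcal N(0,1)$;*

*(c) $\mathbb E R_P(\lambda)=e^{-\lambda}$ for all $\lambda\ge0$.*

*Proof.* Apply an independent Haar orthogonal transformation of $H$ to the residual vector $(x_i-\bar x_n)_{i\le n}$. The result is spherical with squared length $Q_n$, so it is standard normal on $H$ if and only if (a) holds. Its projection on any unit vector of $H$ is distributed as $\sum u_ix_i$, whose characteristic function at $\sqrt{2\lambda}$ is $\mathbb E R_P(\lambda)$. ∎

The next proposition turns a sequence with a chi-squared sample variance into one that also has an independent normal sample mean.

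**Proposition 2.** *Let a real exchangeable sequence satisfy $Q_n\sim\chi^2_{n-1}$, and suppose that it is directed by a random density $f$ with law $\Pi$. For $\tau>0$, put $\beta=(1+n\tau)^{-1}$, $\sigma^2=(1-\beta)^{-1}$ and*
$$g_{f,y}(x)=\frac{1}{\sigma Z(f,y)}\,f\Big(\frac{x-y}{\sigma}\Big)e^{-\beta x^2/2}, \tag{2}$$
*where $Z(f,y)$ makes $g_{f,y}$ a density. Draw $(f,y)$ from the probability measure proportional to $Z(f,y)^n\,\Pi(df)\,dy$, and then draw $x_1,x_2,\dots$ independently from $g_{f,y}$.*

*(a) We have $Q_n\sim\chi^2_{n-1}$ and $\bar x_n\sim\mathcal N(0,\tau+1/n)$, and $\bar x_n$ is independent of the residual vector.*

*(b) Extend each $x_i$ to $\mathbf z_i\in\mathbb R^p$ by appending independent standard normal coordinates. Let $\mathbf A$ be a $p\times p$ matrix with first column $\mathbf a$ and $\mathbf A\mathbf A^\top=\boldsymbol\Sigma$. Then $(\mathbf A\mathbf z_i)$ satisfies $(W_n)$ and $(I_n)$, and its sample mean is $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma/n+\tau\mathbf a\mathbf a^\top)$.*

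*Proof.* (a) Let $\boldsymbol\xi$ consist of the first $n$ terms of the original sequence, multiplied by $\sigma$. For a Borel function $F\ge0$,
$$
\begin{aligned}
\iint Z(f,y)^n\,\mathbb E[F(x_1,\dots,x_n)\mid f,y]\,\Pi(df)\,dy
&=\mathbb E\int F(y\mathbf 1+\boldsymbol\xi)e^{-\beta\|y\mathbf 1+\boldsymbol\xi\|^2/2}dy\\
&=\mathbb E\int F(w\mathbf 1+\boldsymbol\xi-\bar\xi\mathbf 1)\,e^{-\beta nw^2/2}e^{-\beta Q_n(\boldsymbol\xi)/2}dw .
\end{aligned} \tag{3}
$$
Taking $F=1$ shows that the measure can be normalized. The last expression gives the independence and the variance $1/(n\beta)=\tau+1/n$. Tilting $\sigma^2\chi^2_{n-1}$ by $e^{-\beta Q/2}$ gives $\chi^2_{n-1}$, because $\sigma^{-2}+\beta=1$.

(b) Write the residuals of $\mathbf z_1,\dots,\mathbf z_n$, in an orthonormal basis of $H$, as a $p\times(n-1)$ matrix $\mathbf Z$. It is independent of $\bar{\mathbf z}_n$. Its first row has squared length $\chi^2_{n-1}$, and the other rows are standard normal and independent of it. If $\mathbf O$ is an independent Haar orthogonal matrix, then $\mathbf Z\mathbf O$ has i.i.d. standard normal entries. Hence $\mathbf Z\mathbf Z^\top\sim\mathcal W_p(n-1,\mathbf I_p)$, and multiplication by $\mathbf A$ completes the proof. ∎

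Note that $g_{f,y}$ is normal if and only if $f$ is normal.

## 3 Converse results for the sample covariance matrix and the sample mean vector

### 3.1 Sample sizes that determine the model

**Theorem 1.** *An exchangeable sequence is a normal location mixture if it satisfies $(W_2)$, or if it satisfies $(W_n)$ for two different values of $n$.*

The case $n=2$ is a short consequence of known results. It combines Cramér's theorem with the extremality of the Gaussian function among positive, positive definite functions (Jaming, Matolcsi and Révész, 2009, Proposition 4.1); compare Zheng and Zhou (2026).

For two sample sizes we examine the first non-normal moment, in the spirit of Ruben (1975). For i.i.d. data that moment must have odd order. For exchangeable data it is random and can have even order, which is why the following arithmetical lemma is needed.

**Lemma 1.** *For every integer $r\ge2$, the function*
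$$\Psi_r(N)=N^{1-r}\sum_{0\le i\le r/2}\binom r{2i}\binom{2i}i\Big(\frac N2\Big)^{2i}$$
*is injective on $\{2,3,\dots\}$.*

*Proof of Theorem 1.* It suffices to treat $p=1$ and $\Sigma=1$. Indeed, the univariate result applied to $\mathbf l^\top\mathbf x_i$ for all rational $\mathbf l\ne\mathbf 0$ shows that, almost surely, all these projections of $P$ are normal with variances $\mathbf l^\top\boldsymbol\Sigma\mathbf l$. By continuity of its characteristic function, $P$ is then normal with covariance matrix $\boldsymbol\Sigma$.

Suppose first that $(W_2)$ holds, so that $x_1-x_2\sim\mathcal N(0,2)$. For $A\in\sigma(P)$, the measure $\mathbb P(x_1-x_2\in\cdot\,,A)$ has a density $g$ with
$$0\le g(x)\le e^{-x^2/4},\qquad 0\le\widehat g(t)=\mathbb E\big[1_A|\widehat P(t)|^2\big]\le e^{-t^2}.$$
By Hardy's (1933) theorem, a function satisfying these two bounds is a multiple of $e^{-x^2/4}$. Hence $\widehat g(t)=\mathbb P(A)e^{-t^2}$ for every $A$, and so $|\widehat P(t)|^2\equiv e^{-t^2}$ almost surely. Every convolution factor of a normal law is normal (Cramér, 1936), so $P$ is normal with variance one.

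Now suppose that $(W_n)$ holds for two values $n\ge3$. Since $(x_1-x_2)^2\le2Q_n$, the measure $P$ almost surely has a mean $\theta$, and its central moments have finite moments of all orders. Put $c_j=\int He_j(x-\theta)P(dx)/j!$, so that $c_0=1$ and $c_1=0$.

We have $\sum u_i=0$ and $\sum u_i^2=1$. The addition formula for Hermite polynomials and Proposition 1 therefore give
$$0=\frac{\mathbb E\,He_{2r}(\sum u_ix_i)}{(2r)!}=\sum_{j_1+\dots+j_n=2r}\mathbb E[c_{j_1}\cdots c_{j_n}]\;\mathbb E[u_1^{j_1}\cdots u_n^{j_n}].$$
Let $r\ge2$, and assume that $c_1=\dots=c_{r-1}=0$ almost surely. The identity reduces to
$$n\,\mathbb Ec_{2r}\,\mathbb Eu_1^{2r}+\binom n2\mathbb Ec_r^2\;\mathbb E(u_1u_2)^r=0.$$
By homogeneity, we may replace $(u_1,u_2)$ by a standard normal pair $(Z_1,Z_2)$ with correlation $\varrho=-1/(n-1)$. Wick's formula gives
$$\mathbb E(Z_1Z_2)^r=r!\sum_i\binom r{2i}\binom{2i}i4^{-i}\varrho^{r-2i},$$
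and hence
$$2\,(2r-1)!!\;\mathbb Ec_{2r}+(-1)^r\,r!\,\Psi_r(n-1)\,\mathbb Ec_r^2=0.$$
This holds for two values of $n$, so Lemma 1 yields $c_r=0$ almost surely. By induction, $P$ has the moments of $\mathcal N(\theta,1)$ and is equal to that distribution. ∎

### 3.2 A single sample size $n\ge3$

**Theorem 2.** *Let $n\ge3$ and $\mathbf B\ne\mathbf 0$. Assume that $f_{\boldsymbol\nu}(\mathbf v)\ge c\,e^{-C\|\mathbf v\|^2}$ on $\mathbb R^q$ for some $c,C>0$. Then there is an exchangeable sequence that satisfies $(W_n)$, $(M_n)$ and $(I_n)$ but is not a normal location mixture. If $\boldsymbol\nu$ is normal, the directing measure can be chosen almost surely non-normal.*

*Proof.* We first write $e^{-\lambda}$ as a mixture of functions $R_f$ with non-normal $f$. The idea is to find non-normal components whose total contribution is $e^{-\lambda}$ minus a positive mixture of the functions $e^{-s\lambda}$, $0<s<1$.

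*Step 1: a sign change.* For odd $d$, consider the polynomial
$$L(\lambda)=\mathbb E\prod_{i=1}^n\big(1-(2\lambda u_i^2)^d\big)=\sum_j\ell_j\lambda^j.$$
All the $u_i^2$ except the largest are at most $1/2$. At $\lambda=5/6$ and for large $d$, the product of the corresponding $n-1$ factors lies in $[1/2,1]$. Therefore
$$L(5/6)\le1-\tfrac12\,\mathbb E\big(\tfrac53\max_iu_i^2\big)^d.$$
Moreover,
$$u_1^2\sim\tfrac{n-1}{n}\,\mathrm{Beta}\big(\tfrac12,\tfrac{n-2}2\big), \tag{4}$$
and $(n-1)/n\ge2/3>3/5$. We can thus fix an odd $d$ with $L(5/6)<0$.

*Step 2: small variances.* The polynomial $He_{2d}$ is bounded below. Hence, for small $\alpha>0$,
$$f_s(x)=\phi_s(x)\big(1+\alpha^dHe_{2d}(x/\sqrt s)\big)$$
is a density for every $s>0$. Its characteristic function is $(1-(\alpha st^2)^d)e^{-st^2/2}$, so $R_{f_s}(\lambda)=e^{-s\lambda}L(\alpha s\lambda)$.

Put $b=5/(6\alpha)$. As $\alpha\to0$, we have $\sum_j\ell_j\alpha^j(b)_j\to L(5/6)$. Fix $\alpha$ so small that $b>1$ and this sum is a negative number $-\ell$.

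Let $w\ge0$ be smooth on $(0,1]$, equal to $s^{b-1}$ on $(0,1/2]$, and zero on $[3/4,1]$. Repeated integration by parts produces no boundary terms and gives
$$\int_0^1R_{f_s}(\lambda)w(s)\,ds=\int_0^1e^{-s\lambda}\psi(s)\,ds,\qquad\psi=\sum_j\ell_j\alpha^j\,(s^jw)^{(j)}. \tag{5}$$
The function $\psi$ is bounded, and $\psi(s)=-\ell s^{b-1}$ on $(0,1/2]$.

*Step 3: variances close to one.* Let $v,v_1,\dots,v_n$ be i.i.d. uniform on $[0.8,0.9]$. For $0<\epsilon<10^{-1/2}$, the function
$$f_*=(\phi-\epsilon\,\mathbb E\phi_{1-v})/(1-\epsilon)$$
is a density. Let $g_j$ be the density of $D_j=\sum_{i\le j}v_iu_i^2\in(0,0.9]$. Expanding the product gives
$$(1-\epsilon)^nR_{f_*}(\lambda)=e^{-\lambda}+\sum_{j=1}^n\binom nj(-\epsilon)^j\int_0^1e^{-s\lambda}g_j(1-s)\,ds. \tag{6}$$
We claim that
$$g_1(x)\ge c\,x^{-1/2}\quad(0<x\le\tfrac12),\qquad g_j(x)\le C\,x^{-1/2}\quad(0<x\le0.9). \tag{7}$$

By (4), the density of $u_1^2$ is at least $cx^{-1/2}$ on $(0,5/8]$, which gives the first bound. For the second, condition on $\mathbf u$ and put $M=\max_{i\le j}u_i^2$. The conditional density of $D_j$ is at most $10/M$ and vanishes outside $[0.8M,nM]$. Hence
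$$g_j(x)\le(10n/x)\,\mathbb P(u_1^2\le x/0.8)\le Cx^{-1/2}.$$

*Step 4: the mixture.* For $\kappa>0$, define
$$\rho(s)=-\epsilon\kappa\,\psi(s)-\sum_{j=1}^n\binom nj(-\epsilon)^jg_j(1-s).$$
By (7),
$$\frac{\rho(s)}{\epsilon}\ge\begin{cases}\kappa\ell s^{b-1},&0<s<0.1,\\ \kappa\ell s^{b-1}-C\epsilon,&0.1\le s\le0.5,\\ (nc-C\epsilon)(1-s)^{-1/2}-\kappa\sup|\psi|,&0.5<s<1.\end{cases}$$
Choosing first $\kappa$ and then $\epsilon$ small makes $\rho\ge0$. From (5) and (6),
$$e^{-\lambda}=(1-\epsilon)^nR_{f_*}(\lambda)+\epsilon\kappa\int_0^1R_{f_s}(\lambda)w(s)\,ds+\int_0^1e^{-s\lambda}\rho(s)\,ds. \tag{8}$$
Setting $\lambda=0$ shows that the weights add up to one, so $\int\rho<1$.

Now replace each $e^{-s\lambda}$ in the last integral by the rescaled identity (8), and repeat. After $k$ rounds the normal components have total weight at most $(\int\rho)^k$. In the limit we obtain a law $\Pi$, concentrated on rescalings of $f_*$ and $f_1$, with $\int R_f\,\Pi(df)=e^{-\lambda}$. Both densities are non-normal, since their characteristic functions change sign. By Proposition 1, the corresponding sequence satisfies $Q_n\sim\chi^2_{n-1}$.

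*Step 5: the prescribed model.* We may assume that the first column $\mathbf b$ of $\mathbf B$ is non-zero. Suppose first that $\boldsymbol\nu$ is normal. Write $\boldsymbol\nu\overset d=\boldsymbol\nu'+\delta Z\mathbf e_1$, where $\delta>0$ and $Z\sim\mathcal N(0,1)$ is independent of $\boldsymbol\nu'$.

Apply Proposition 2 to $\Pi$, choosing $\mathbf A$ and $\tau$ so that $\tau\mathbf a\mathbf a^\top=\delta^2\mathbf b\mathbf b^\top$. Then add the independent shift $\boldsymbol\mu+\mathbf B\boldsymbol\nu'$. The resulting sequence has all three properties, and its directing measure is almost surely non-normal.

In general, the lower bound allows us to write $f_{\boldsymbol\nu}=\pi f^{(1)}+(1-\pi)f^{(2)}$, where $0<\pi<1$, $f^{(1)}$ is a normal density and $f^{(2)}$ is a density. With probability $\pi$, use the sequence just constructed for $f^{(1)}$. Otherwise use model (1) with mixing density $f^{(2)}$. The law of $\mathbf S_n$ is the same in both cases, so the mixture satisfies $(I_n)$ as well as $(W_n)$ and $(M_n)$. ∎

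Step 1 explains the special role of $n=2$. Only for $n\ge3$ can one residual carry more than half of the residual sum of squares. For $n=2$, the function $R_P(\lambda)=|\widehat P(\sqrt\lambda)|^2$ never changes sign.

**Corollary 1.** *Let $\mathcal K\subset\{2,3,\dots\}$ be non-empty. In every dimension, the following statements are equivalent:*

*(a) Every exchangeable sequence that satisfies $(W_n)$ for all $n\in\mathcal K$ is a normal location mixture.*

*(b) For all $\boldsymbol\mu,\mathbf B,f_{\boldsymbol\nu}$, the MVLMN is the only exchangeable law that satisfies $(W_n)$, $(M_n)$ and $(I_n)$ for all $n\in\mathcal K$.*

*(c) $\mathcal K$ contains $2$ or has at least two elements.*

*Proof.* Theorem 1 shows that (c) implies (a). In model (1), the law of $\bar{\mathbf x}_n$ determines that of $\boldsymbol\theta$, because a normal characteristic function has no zeros. Thus (a) implies (b). Theorem 2 shows that (b) implies (c). ∎

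**Corollary 2.** *Let $\boldsymbol\theta\sim\mathcal N_p(\boldsymbol\mu,\boldsymbol\Omega)$ in (1). The distribution of $(\bar{\mathbf x}_n,\mathbf S_n)$ determines this Gaussian sequence among all exchangeable sequences if and only if $n=2$ or $\boldsymbol\Omega=\mathbf 0$.*

*Proof.* By Theorem 2 and Corollary 1, only the case $\boldsymbol\Omega=\mathbf 0$ remains. After projecting, assume that $(\bar x_n,Q_n)$ is distributed as for an i.i.d. standard normal sample. The cumulant generating function $\Lambda$ of $P$ is then almost surely finite. Exchangeability gives
$$
\begin{aligned}
\mathbb E\big[e^{n\Lambda(t)}(\Lambda'(t)-t)^2\big]
&=\mathbb E\big[e^{tn\bar x_n}(x_1-t)(x_2-t)\big]\\
&=\mathbb E\Big[e^{tn\bar x_n}\Big((\bar x_n-t)^2-\frac{Q_n}{n(n-1)}\Big)\Big]=0.
\end{aligned}
$$
Hence $\Lambda'(t)\equiv t$ and $P=\mathcal N(0,1)$ almost surely. ∎

For the sequences of Theorem 2, the products $\mathbf l^\top\mathbf S_n\bar{\mathbf x}_n$ and $\mathbf l^\top\mathbf S_n^{-1}\bar{\mathbf x}_n$ have exactly the distributions derived by Bodnar, Mazur and Parolya (2019). There is also a consequence for model checking. If independent groups of a common size $n\ge3$ report only their means and covariance matrices, then no number of groups can distinguish these sequences from the MVLMN. With two group sizes the model is identified.

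### 3.3 Large sample sizes

The perturbations in Theorem 2 depend on $n$. One might therefore expect the three properties to force approximate normality when $n$ is large. They do not.

**Theorem 3.** *Fix $0<a\le10^{-3}$, and let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. with density $(1-a+ax^2)\phi(x)$.*

*(a) For all sufficiently large $n$, there is a random variable $V_n\in(0,1]$, independent of the $\varepsilon_i$, such that*
$$V_n\sum_{i=1}^n(\varepsilon_i-\bar\varepsilon_n)^2\sim\chi^2_{n-1}.$$

*(b) Let $\tau>0$. For all large $n$, there is an exchangeable sequence $(x_i^{(n)})_{i\ge1}$ for which $Q_n\sim\chi^2_{n-1}$ and $\bar x_n\sim\mathcal N(0,\tau+1/n)$ are independent. As $n\to\infty$, its finite-dimensional distributions converge to those of*
$$\theta+(1+2a)^{-1/2}\varepsilon_i,\qquad i\ge1,$$
*where $\theta\sim\mathcal N(0,\tau)$ is independent of the $\varepsilon_i$.*

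Put $h=(n-1)/2$ and $U=Z^2/n$, where $Z\sim\mathcal N(0,1)$. The proof depends on the zeros of the polynomial
$$K_n(z)=\sum_{j=0}^n\binom nj\,\mathbb E(1-U)^j\,\frac{a^jz^{\underline j}}{(h)_j}. \tag{9}$$

**Lemma 2.** *For $0<a\le10^{-3}$ and all large $n$, we have $K_n(z)=\prod_{j=1}^n(1+z/b_j)$, where $\operatorname{Re}b_j>0$ and $\sum_je^{-b_jt}\ge0$ for all $t>0$.*

*Proof of Theorem 3.* (a) A standard normal vector on $H$ has covariances $\delta_{ik}-1/n$. By Wick's formula, its moments equal those of $(Z_k+\mathrm iZ/\sqrt n)_{k\le n}$, where $Z,Z_1,\dots,Z_n$ are independent standard normal variables. Separating length and direction gives
$$2^j(h)_j\,\mathbb E[u_1^2\cdots u_j^2]=\mathbb E(1-U)^j.$$
In particular, $K_n$ has degree $n$.

The density $f$ of $\varepsilon_1$ has characteristic function $(1-at^2)e^{-t^2/2}$. Therefore
$$R_f(\lambda)=e^{-\lambda}\sum_{j=0}^n\binom nj\mathbb E(1-U)^j\frac{(-a\lambda)^j}{(h)_j}=\sum_{k\ge0}K_n(k)\frac{(-\lambda)^k}{k!}. \tag{10}$$
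Lemma 2 and Frullani's integral give, for $z\ge0$,
$$\frac1{K_n(z)}=\exp\Big(-\int_0^\infty(1-e^{-zt})\sum_je^{-b_jt}\,\frac{dt}t\Big).$$
By the Lévy–Khintchine formula, this is the Laplace transform of a random variable $Y\ge0$. Put $V_n=e^{-Y}$. Then $\mathbb EV_n^k=1/K_n(k)$, and (10) yields $\mathbb ER_f(V_n\lambda)=e^{-\lambda}$. Proposition 1, applied to $(\sqrt{V_n}\varepsilon_i)$, proves (a).

(b) Since $\operatorname{Var}\varepsilon_1=1+2a$, part (a) and the law of large numbers give $V_n\to(1+2a)^{-1}$ in probability. Apply Proposition 2 to $(\sqrt{V_n}\varepsilon_i)$, and put $\xi_i=x_i^{(n)}-y$.

The computation in (3) shows that the new law of $(V_n,\xi_1,\dots,\xi_n)$ has a density with respect to the law of $(V_n,\sigma\sqrt{V_n}\varepsilon_1,\dots,\sigma\sqrt{V_n}\varepsilon_n)$. This density is at most
$$(1+\beta\sigma^2)^{(n-1)/2}=\Big(1+\frac1{n\tau}\Big)^{(n-1)/2}\le e^{1/(2\tau)}.$$
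Hence $V_n\to(1+2a)^{-1}$ and $\bar\xi\to0$ in probability under the new law too. It follows that $y=\bar x_n-\bar\xi$ converges in distribution to $\mathcal N(0,\tau)$.

Finally, $\beta\to0$ and $\sigma\to1$. The $L^1$ distance between (2) and the conditional density of $y+(1+2a)^{-1/2}\varepsilon_1$ therefore tends to zero in probability, which proves (b). ∎

Proposition 2(b) carries these examples to any dimension $p=p(n)$, including the regime $p/n\to c$.

## 4 An explicit example

Take $n=3$ and $a=1/10$. Identity (10) remains valid, and (9) becomes
$$13500\,K_3(z)=z^3+132z^2+2567z+13500.$$
At $z=-10,-11,-13$ this cubic takes the values $30,-96,240$. It therefore has three negative zeros $-b_j$, with $b_1\approx10.14$, $b_2\approx12.13$ and $b_3\approx109.73$.

Let $U_1,U_2,U_3$ be uniform on $(0,1)$, and let the $\varepsilon_i$ have density $(9+x^2)\phi(x)/10$, all variables being independent. Define
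$$V=U_1^{1/b_1}U_2^{1/b_2}U_3^{1/b_3},\qquad x_i=\sqrt V\,\varepsilon_i .$$
Then $\mathbb EV^k=1/K_3(k)$, so $\sum_{i=1}^3(x_i-\bar x_3)^2$ is exactly $\chi^2_2$ distributed. Yet the conditional distribution of $x_i$ has excess kurtosis $-1/12$ for every value of $V$. Proposition 2 turns this sequence into one with an independent normal sample mean, in any dimension.

## 5 Summary

Among infinite exchangeable sequences, the joint distribution of the sample covariance matrix and the sample mean vector characterizes the MVLMN family exactly when it is known for $n=2$ or for two sample sizes. For a single $n\ge3$, every model with $\mathbf B\ne\mathbf 0$ whose mixing density has a Gaussian lower bound shares this distribution with a sequence outside the family. Such sequences need not approach the family as $n$ grows.

Theorem 2 does not decide whether an individual model is determined when its mixing density has no Gaussian lower bound, as in the truncated normal case. Our examples are dependent, so we make no claim about the chi-squared problem for i.i.d. observations. The range of $a$ in Theorem 3 has not been optimized.

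## 6 Appendix

**Proof of Lemma 1.** Put $t_i=\binom r{2i}\binom{2i}i$ and $T(N)=\sum_it_i(N/2)^{2i}$. Let $v_\ell$ denote the valuation at the prime $\ell$. Note that $t_i$ is even for $i\ge1$. This gives three facts:

- If $\ell\mid N$, then $v_\ell(T(N))=0$, so $v_\ell(\Psi_r(N))=(1-r)v_\ell(N)<0$.
- If $\ell$ is odd and $\ell\nmid N$, then $v_\ell(\Psi_r(N))\ge0$.
- If $N$ is odd, then $v_2(\Psi_r(N))\ge1-r$. Equality requires $r$ to be even with $v_2\binom r{r/2}=1$, so that $r$ is a power of two.

Consequently, two different arguments can give the same value only if they are $N$ and $2N$ with $N\ge3$ odd, $r=2^k$, and
$$2^{r-1}T(N)=T(2N). \tag{11}$$
For $r=2$, equation (11) gives $N=1$. For $r=4$ it reads $3N^4-12N^2=7$, which is impossible modulo 3.

Let $k\ge3$. For $i\ge1$ we have $v_2(t_i)\ge k-v_2(i)$ and $v_2(N^{2i}-1)\ge3+v_2(i)$. Hence $64$ divides $t_i(N^{2i}-1)$, and modulo 32 we may replace $N$ by 1 on both sides of (11). This gives
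$$\tfrac12\tbinom{2r}r\equiv\gamma_r\pmod{32},$$
where $\gamma_r$ is the constant term of $g(z)^r$ for $g(z)=1+z+z^{-1}$.

For $r=8$ the two sides are $6435$ and $1107$. For $r=16$ they are $300540195$ and $5196627$. In both cases the residues are $3$ and $19$.

These residues persist for $r\ge32$. On the left,
$$\tbinom{2r}r\big/\tbinom r{r/2}=\prod_{j<r,\ j\text{ odd}}\frac{r+j}j\equiv1\pmod r .$$
On the right, $g(z)^2\equiv g(z^2)\pmod2$ implies $g(z)^r\equiv g(z^2)^{r/2}\pmod r$, so $\gamma_r\equiv\gamma_{r/2}\pmod r$. Thus (11) never holds. ∎

**Proof of Lemma 2.** We compare $K_n$ with a Meixner polynomial. Substitute $z=-n\eta/a$, and put
$$F_k(\eta;\alpha)=\sum_{j=0}^k\binom kj\frac{\alpha^jz^{\underline j}}{(h)_j},\qquad F_k(\eta)=F_k(\eta;a),\qquad G(\eta)=K_n(z)=\mathbb EF_n(\eta;a(1-U)).$$
It suffices to prove the assertions for the zeros $\omega_j=ab_j/n$ of $G$. We will choose constants $\delta,\delta_1,\delta_2$ in this order and then take $n$ large.

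For $U\le1$ we use the identity
$$F_n(\eta;a(1-U))=\sum_{i=0}^n\binom niU^i(1-U)^{n-i}F_{n-i}(\eta). \tag{12}$$
For $v=U-1>0$ we use the bound
$$|F_n(\eta;-av)|\le\sum_{j=0}^n\binom nj\frac{\big(nv(|\eta|+a)\big)^j}{(h)_j}. \tag{13}$$

*Step 1: the Meixner polynomials.* With $d_k=h+(2-a)k$, the $F_k$ satisfy the recurrence
$$(h+k)F_{k+1}=(d_k-n\eta)F_k-(1-a)kF_{k-1}. \tag{14}$$
Put
$$\zeta=\sqrt{\tfrac{3}{2(1-a)}}<\tfrac54,\qquad\eta_*=\big(\sqrt{3/2}-\sqrt{1-a}\big)^2\in(0.0505,\,0.051),\qquad s_k=\frac{h+k}\zeta+(1-a)k\zeta .$$
Direct calculation gives, uniformly in $0\le k\le n$,
$$(d_k-s_k)/n=\eta_*+c_0(1-k/n)+O(1/n),\qquad c_0=(\zeta-1)(1-a-\zeta^{-1})>0. \tag{15}$$
Induction in (14) shows that
$$|d_i-n\eta|\ge s_i\ \text{ for all } i\le k\quad\Longrightarrow\quad|F_k(\eta)|\le\zeta|F_{k+1}(\eta)|. \tag{16}$$

The zeros $\eta_j$ of $F_n$ are the eigenvalues of the Jacobi matrix with diagonal entries $d_k/n$ and squared off-diagonal entries $(1-a)k(h+k-1)/n^2$. They are real and simple, and they interlace with the zeros of $F_{n-1}$. After a diagonal similarity the Gershgorin radii are at most $s_k/n$, so (15) gives $\eta_j\in[\eta_*-o(1),5]$. Furthermore,
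$$\frac{F_{n-1}(\eta)}{F_n(\eta)}=\sum_j\frac{r_j}{\eta_j-\eta},\qquad r_j>0,$$
where $\sum_jr_j\delta_{\eta_j}$ is $(h+n-1)/n$ times the spectral measure of the last basis vector.

The matrix entries vary slowly along the diagonals. The method of moments therefore gives the following standard limits (cf. Kuijlaars and Van Assche, 1999):

- The measure $\sum_jr_j\delta_{\eta_j}$ converges to $3/2$ times a semicircle law with left endpoint $\eta_*$. Denote the Stieltjes transform of this limit by $m(\eta)$. For fixed $i$, the ratio $F_{n-i-1}/F_{n-i}$ converges to $m$ uniformly on sets at positive distance from $[\eta_*,5]$.
- The measure $n^{-1}\sum_j\delta_{\eta_j}$ converges to the uniform mixture $\mu$, over $0\le t\le1$, of the arcsine laws with endpoints $\big(\sqrt{1/2+t}\pm\sqrt{(1-a)t}\big)^2$. In particular, $\eta_*$ belongs to the support of $\mu$.

*Step 2: the zeros of $G$ near $\eta_*$ are real.* Let $|\eta-\eta_*|\le\delta\le0.05$. Implication (16) applies as long as $c_0(1-k/n)\ge2\delta$. For the remaining $k$, the matrix that takes $(F_k,F_{k+1})$ to $(F_{k-1},F_k)$ is within $O(\delta+1/n)$ of
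$$\begin{pmatrix}2\zeta&-\zeta^2\\1&0\end{pmatrix}.$$
This matrix has spectral radius $\zeta$, so its norm is less than $5/4$ for a suitable norm on $\mathbb C^2$. Hence, for small $\delta$ and large $n$,
$$|F_k|\le C(5/4)^{n-k}\big(|F_n|+|F_{n-1}|\big),\qquad0\le k\le n, \tag{17}$$
with $C$ independent of $\delta$ and $n$.

The right side of (13) is at most $(1+nv(|\eta|+a)/h)^n\le e^{nv/4}$. We combine this with (17) at $k=0$ when $U>1$, and use (12) when $U\le1$. In both cases,
$$|F_n(\eta;a(1-U))|\le Ce^{Z^2/4}\big(|F_n|+|F_{n-1}|\big). \tag{18}$$

At a zero $\eta_j$ in the disc, $F_{n-i}/F_{n-1}=i\zeta^{i-1}+O(\delta+1/n)$ for each fixed $i$. The binomial weights in (12) converge to Poisson weights with mean $Z^2$. Dominated convergence, justified by (17) and (18), shows that $G(\eta_j)/F_{n-1}(\eta_j)$ tends to $\mathbb E[Z^2e^{(\zeta-1)Z^2}]>1$, uniformly in these zeros, as $n\to\infty$ and $\delta\to0$. We fix $\delta$ so that, for large $n$,
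$$G(\eta_j)/F_{n-1}(\eta_j)\ge1/2\qquad\text{whenever }|\eta_j-\eta_*|\le\delta. \tag{19}$$

By (18), $|G/F_n|\le C(1+\sum_jr_j/|\eta_j-\eta|)$, and the right side has a bounded area integral over the disc. So there is a circle $\Gamma$ about $\eta_*$, with radius in $[\delta/2,\delta]$ and avoiding the $\eta_j$, on which the integral of $|G/F_n|$ is bounded independently of $n$. Cauchy's formula and (19) give
$$\frac{G(\eta)}{F_n(\eta)}=\sum_{\eta_j\text{ inside }\Gamma}\frac{r_j'}{\eta_j-\eta}+E(\eta),\qquad r_j'\ge r_j/2.$$
Here $E$ is analytic, real on the real axis, and satisfies $|E'|\le C_1$ for $|\eta-\eta_*|\le\delta/4$, with $C_1$ independent of $n$.

Suppose that $G$ has a non-real zero within distance $\delta_1\le\delta/4$ of $\eta_*$. Taking imaginary parts at that zero yields
$$\sum_{|\eta_j-\eta_*|<\delta/2}\frac{r_j}{(|\eta_j-\eta_*|+\delta_1)^2}\le2C_1 .$$
The semicircle density vanishes like a square root at $\eta_*$. Hence the limit of the left side as $n\to\infty$ tends to infinity as $\delta_1\to0$. We can thus fix $\delta_1$ so that, for large $n$, all zeros of $G$ in $|\eta-\eta_*|\le\delta_1$ are real.

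*Step 3: a zero-free region.* Put $x=\eta_*-\delta_2$ and
$$\mathcal O=\{\eta:\operatorname{Re}\eta\le\eta_*+\delta_2,\ |\eta-\eta_*|\ge\delta_1\}.$$
Choose $0<\delta_2<\delta_1$ so small that $x\ge0.05$ and $\mathcal O$ misses the open disc with centre $5$ and radius $5-x$. Then
$$|t-\eta|\ge t-x\qquad\text{for }t\in[x,5],\ \eta\in\mathcal O\cup\{x\}.$$
By (15) and (16), $|F_k|\le\zeta^{n-k}|F_n|$ on $\mathcal O\cup\{x\}$. For $U\le1$, identity (12) now gives $|F_n(\eta;a(1-U))/F_n(\eta)|\le e^{Z^2/4}$.

For $U=1+v>1$, termwise comparison shows that the right side of (13) is at most
$$F_n(-v|\eta|-aU)=\prod_j\Big(1+\frac{v|\eta|+aU}{\eta_j}\Big)\le e^{naU/x}\prod_j\Big(1+\frac{v|\eta|}{\eta_j}\Big).$$
Since $\operatorname{Re}\eta\le2x$, the Cauchy–Schwarz inequality gives
$$\frac{(\eta_j+v|\eta|)^2}{|\eta_j-\eta|^2}\le(1+v^2)\Big(1+\frac{4\eta_jx}{(\eta_j-x)^2}\Big)\le(1+v^2)\Big(1-\frac x{\eta_j}\Big)^{-4}.$$
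We also have $1+v^2\le e^{0.9v}$, $F_n(x)^{-2}\le\zeta^{2n}\le e^{0.45n}$ and $a/x\le0.02$. Therefore
$$\Big|\frac{F_n(\eta;a(1-U))}{F_n(\eta)}\Big|\le e^{naU/x}(1+v^2)^{n/2}F_n(x)^{-2}\le e^{0.47Z^2}.$$
This bound is integrable. By (12), Step 1 and dominated convergence,
$$\frac{G(\eta)}{F_n(\eta)}\longrightarrow\mathbb Ee^{(m(\eta)-1)Z^2}=(3-2m(\eta))^{-1/2} \tag{20}$$
uniformly on $\mathcal O$, where $|m|\le\zeta$. Hence $G$ has no zeros in $\mathcal O$ for large $n$.

Together with Step 2, this shows that all $\omega_j$ have positive real part, and that every non-real $\omega_j$ has real part greater than $\eta_*+\delta_2$.

*Step 4: positivity.* By Step 1, at least $cn$ of the $\eta_j$ lie below $\eta_*+\delta_2/2$. By (19) and interlacing, $G$ changes sign between any two consecutive ones. Therefore
$$\sum_je^{-\omega_jt}\ge(cn-1)\,e^{-(\eta_*+\delta_2/2)t}-n\,e^{-(\eta_*+\delta_2)t}\ge0$$
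for all $t\ge T$, where $T$ does not depend on $n$.

It remains to treat $t\le T$. Put $\mu_n=n^{-1}\sum_j\delta_{\omega_j}$. Taking logarithmic derivatives in (20) gives
$$\int\frac{\mu_n(d\omega)}{\omega+y}\longrightarrow\int\frac{\mu(d\omega)}{\omega+y}\qquad(y>0).$$
In the right half-plane, $|y/(\omega+y)|\le\min(1,y/|\omega|)$. Multiplying the last display by a large $y$ therefore shows that $(\mu_n)$ is tight.

For any weak limit point $\tilde\mu$, the bounded continuous functions $\int e^{-\omega t}\tilde\mu(d\omega)$ and $\int e^{-\omega t}\mu(d\omega)$ have the same Laplace transform in $t$, so they coincide. Thus $n^{-1}\sum_je^{-\omega_jt}$ converges uniformly on $[0,T]$ to the strictly positive function $\int e^{-\omega t}\mu(d\omega)$. For large $n$, the sum is therefore positive on $[0,T]$ as well. ∎
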